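# A CLASSIFICATION OF MINIMAX RATES FOR MODEL ROUTING WITH CONVEX DISTRIBUTIONAL LOSSES AND FINITE ROUTER CLASSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A router sends each prompt to one of several generative models and is judged by a loss of the whole corpus it produces, such as the Fréchet Inception Distance (FID). For convex losses with sub-Gaussian concentration, recent work obtains regret $T^{-1/3}$ against a class of routers, and $T^{-1/2}$ with an extra hidden generation per round. We determine the optimal rate separately for each loss, each class and each budget of hidden generations.

Our results cover every continuous convex loss on a finite output space, combined with worst-case bounded per-round losses, and every finite class of routers. The rate is an explicit function of a modulus, which measures how much a small fraction of the corpus can lower the loss, and of the star number $s$ of the class. A budget of $\beta T$ hidden generations replaces $s$ by $\min\{s,1/\beta\}$. For i.i.d. prompts our bounds match up to logarithms and a factor polynomial in the number of models and the number of moments the loss depends on. For drifting environments they match with no dependence on the number of moments, once a sequential Jensen gap is added. For example, without hidden generations the rate is $\min\{\sqrt{s/T},T^{-1/3}\}$ for FID with a nondegenerate reference, but $T^{-1/2}$ for the Frontier Integral on every class.

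## 1 INTRODUCTION

Generative models are often compared through scores of an entire corpus, such as FID, the Frontier Integral (FI), maximum mean discrepancy (MMD) and diversity indices. Anonymous (2026) formulated online routing under such scores. For convex losses with sub-Gaussian concentration, they compete with a finite class of routers at rate $T^{-1/3}$ by exploring first and then committing. They reach $T^{-1/2}$ by requesting a second generation in every round and hiding it from the user. They leave open whether algorithms like EXP4 can succeed.

For per-round losses, the gap between these two rates is only a defect of explore-then-commit, and EXP4 removes it for every finite class. We show that distributional losses behave differently. The best rate depends on both the loss and the class, and it ranges over a continuum of exponents.

The cause is that a few outputs can be worth far more than their share of the corpus. If a corpus has no variance in some direction, changing a fraction $u$ of it can lower FID by order $\sqrt u$. Suppose an expensive model supplies such outputs on one of $1/u$ topics. Finding that topic costs about $1/(uT)$, and missing it costs $\sqrt u$. These balance at $T^{-1/3}$. The example needs a loss that rewards rare outputs and a class that can single out many topics. We prove that, for losses of finitely many moments, these two features determine the rate.

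**Goals and High Level Formulation.** There are $K$ models and a class $\mathcal F$ of $N\ge2$ distinct routers $f:\mathcal P\to[K]$. Each round $1\le t\le T$ proceeds as follows.

1. A prompt $p_t$ arrives.
2. The learner picks a model $i_t$ and serves its generation $x_t$. It observes $x_t$ and a local loss $\ell_t\in[0,1]$, such as a price.
3. The learner may then query one more model on $p_t$. It observes the result, which is neither served nor charged.

The expected number of these hidden queries must be at most $\beta T$, where $\beta\in[0,1]$. Writing $\hat\mu_T$ for the empirical measure of $x_1,\dots,x_T$, the learner pays

$$\mathrm{Loss}_T=L(\hat\mu_T)+\frac1T\sum_{t=1}^T\ell_t .$$

Our goal is the minimax regret for each fixed triple $(L,\mathcal F,\beta)$.

**Summary of Contributions.** Let $L$ be continuous, convex and $[0,1]$-valued, on a finite output space. Let $\omega$ be its gain modulus and $s$ the star number of $\mathcal F$, both defined in Section 2. Put $\sigma=\min\{s,1/\beta\}$ and

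$$\rho(\sigma,\kappa)=\sup_{0<u\le1}\ \min\left\{\omega(u),\ \ \omega(u)\sqrt{\frac{\sigma\kappa}{u}},\ \ \sqrt{\frac{\kappa\,\omega(u)}{u}}\right\}.\tag{1}$$

1. Section 3: A variant of EXP4 has regret at most $J_T+\tilde O(\sqrt K)\,\rho(\sigma,1/T)$, where $J_T$ is the sequential Jensen gap of $L$. The environment may drift.
2. Section 4.1: Both terms are necessary for every loss and every class, up to a logarithm. The second is necessary already for i.i.d. prompts. If $L$ depends on $D$ moments, then $J_T\le\tilde O(\sqrt D)\,\rho(\sigma,1/T)$. So (1) gives the i.i.d. minimax regret up to a factor $\tilde O(\sqrt{K+D})$.
3. Section 4.2: We evaluate the rate for standard losses. We also identify exactly the losses for which one generation per round gives regret $T^{-1/2}$, up to logarithms, on all classes.

Here $\tilde O$ hides logarithms of $T$, $N$ and $D$. The lower bounds take the worst case over models and local losses. All results are statistical, and we do not claim computational efficiency.

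**Related work:** The closest work is Anonymous (2026), whose Theorems 2 and 3 give the two rates above. Their bounds give FID and FI the same rates in $T$, and depend on $\mathcal F$ only through its size.

Bandits with concave rewards were studied by Agrawal & Devanur (2014), and with contexts by Agrawal et al. (2016) and Do et al. (2022). These works obtain rate $T^{-1/2}$ for Lipschitz functions of a mean vector. FID, FI and entropy are not Lipschitz in this sense. Without prompts, Cassel et al. (2018) and Carrasco & Cholaquidis (2026) treat general statistical objectives under regularity conditions, while Rezaei et al. (2024) and Dibaei Nia & Farnia (2026) treat particular generative scores. Jafari & Farnia (2026) handle prompts for kernel diversity scores under a kernel regularity assumption.

The star number is due to Hanneke & Yang (2015). Foster et al. (2020) showed that it governs gap-dependent regret in ordinary contextual bandits. Here it changes the worst-case exponent. Our modulus resembles the resilience condition of Steinhardt et al. (2018), and our aim parallels the classification of partial monitoring games (Bartók et al., 2014).

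## 2 THE LEARNING SETTING

The prompt space $\mathcal P$ is countable, and the output space $\mathcal X$ is finite. We write $\mu(Y)=\mathbb E_{x\sim\mu}Y(x)$ and $\Lambda=\log(eT)$, and we take $T\ge2$. The learner knows $L$, $\mathcal F$, $\beta$ and $T$.

**Assumption 1.** *The global loss $L:\Delta(\mathcal X)\to[0,1]$ is convex and continuous.*

Before round $t$, the environment uses the past to choose a law $P_t$. From $P_t$ it draws the prompt $p_t$ and a pair $(x_{t,i},\ell_{t,i})$ for each model $i$. Under $P_t$, let $\mu_{t,f}$ be the law of $x_{t,f(p_t)}$ and let $c_{t,f}$ be the mean of $\ell_{t,f(p_t)}$. We define

$$\mathrm{Reg}_T=\max_{f\in\mathcal F}\ \mathbb E\Big[\mathrm{Loss}_T-\frac1T\sum_{t=1}^T\big(L(\mu_{t,f})+c_{t,f}\big)\Big].\tag{2}$$

Let $\mathcal R_T$ be the infimum over learners of the supremum of (2) over all such *drifting* environments. Let $\mathcal R^{\rm iid}_T\le\mathcal R_T$ be the same quantity when $P_t\equiv P$. In that case the comparator is the population loss of the best router.

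**Remark 1.** *Anonymous (2026) compare with the empirical loss of the best router. Under their concentration assumption with exponent $p$, a union bound shows that the two expected i.i.d. regrets differ by $O((\log N/T)^{1/p})$. Our bounds therefore hold for their definition up to this additive term. For FID they show $p=2$.*

Three quantities determine the regret.

**Definition 1** (Gain modulus). *For $u\in[0,1]$, let*
$$\omega(u)=\max\Big\{u,\ \max_{\mu,\nu\in\Delta(\mathcal X)}\big[L(\mu)-L((1-u)\mu+u\nu)\big]\Big\}.$$

The floor at $u$ accounts for the local loss, and $\omega(1)=1$. The function $\omega$ is nondecreasing, because $\nu$ can be diluted with $\mu$. The ratio $\omega(u)/u$ is nonincreasing, because the bracket is concave in $u$ and vanishes at $0$.

**Definition 2** (Star number). *The star number $s$ of $\mathcal F$ is the largest $m$ for which there are routers $f_0,\dots,f_m\in\mathcal F$ and distinct prompts $p^1,\dots,p^m$ such that*
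$$f_l(p^j)\ne f_j(p^j)\qquad\text{for all }j\in[m]\text{ and }l\in\{0,\dots,m\}\setminus\{j\}.$$

We always have $1\le s\le N-1$. For $K=2$ this is the definition of Hanneke & Yang (2015).

**Definition 3** (Sequential Jensen gap). *Let*
$$J_T=\sup\ \mathbb E\Big[L(\hat\mu_T)-\frac1T\sum_{t=1}^TL(\mu_t)\Big]\ \ge0 .$$
*The supremum is over all processes $x_1,\dots,x_T$, and $\mu_t$ is the law of $x_t$ given the past.*

This is a martingale version of the bias of the plug-in estimate of $L$. It is the quantity that Abernethy et al. (2009) identified with minimax regret under full information.

**Example 1** (FID). *Let the output features and the reference lie in the unit ball of $\mathbb R^d$, and let $L=\mathrm{FID}/4$. If the reference covariance is positive definite and two outputs have different features, then $\omega(u)\asymp\sqrt u$.*

**Example 2** (FI, log-Vendi and MMD). *For FI, and for the log-Vendi score of unit vectors in $\mathbb R^d$, we have $\omega(u)=O(u\log(e/u))$. For MMD with a kernel bounded by one, rescaled to $[0,1]$, we have $\omega(u)=u$ and $J_T\le1/\sqrt T$.*

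**Example 3** (Diversity of order $\alpha$). *For $0<\alpha<1$ and $|\mathcal X|\ge2$, the loss $L(\mu)=1-|\mathcal X|^{\alpha-1}\sum_x\mu(x)^\alpha$ has $\omega(u)\asymp u^\alpha$.*

The implied constants depend on the loss. Section C verifies these examples.

Finally, $\rho$ is nondecreasing in both arguments. For $\sigma,a,b\ge1$ and $\kappa>0$,

$$\rho(a\sigma,b\kappa)\le\sqrt{ab}\,\rho(\sigma,\kappa),\qquad \rho(\sigma,\kappa)\ge\min\{1,\sqrt\kappa\},\qquad \rho(\sigma,1/T)\ge\omega(1/T).\tag{3}$$

The first inequality holds term by term in (1). The other two follow by taking $u=1$ and $u=1/T$.

## 3 ROUTING TO COMPETE WITH THE BEST ROUTER

We first replace the global loss by per-round scores, in the spirit of the dual method of Agrawal & Devanur (2014). Call $Y:\mathcal X\to\mathbb R$ a *valid score* if $\nu(Y)\ge1-L(\nu)$ for all $\nu$. Taking point masses shows that valid scores are nonnegative. Define backwards in time

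$$V_T(x_{1:T})=TL(\hat\mu_T),\qquad V_{t-1}(x_{1:t-1})=\max_\mu\big[\mathbb E_{x\sim\mu}V_t(x_{1:t-1},x)-L(\mu)\big],$$

and set

$$Y_t(x)=1+V_{t-1}(x_{1:t-1})-V_t(x_{1:t-1},x).\tag{4}$$

The definition of $V_{t-1}$ makes $Y_t$ valid. Dynamic programming gives $V_0=TJ_T$. Hence, on every sequence,

$$\frac1T\sum_{t=1}^TY_t(x_t)=1+J_T-L(\hat\mu_T).\tag{5}$$

The scores can be very large, so a standard bandit guarantee does not suffice. For a distribution $q$ on $\mathcal F$, write $q(i\mid p)=q\{f:f(p)=i\}$, and define the *coverage* of $f$ by

$$\theta_q(f)=\min_{p\in\mathcal P}q\big(f(p)\mid p\big).$$

Algorithm 1 uses the parameters

$$\kappa=\frac{K\log N}{T},\quad \Delta=\rho(\Lambda^2\sigma,\kappa),\quad \eta=\frac{\kappa}{K\Delta},\quad M=\frac{2\Delta^2}{\kappa},\quad \gamma=16\Delta .$$

If $\Delta>1/32$, it routes arbitrarily.

**Algorithm 1** EXP4 with a coverage bonus

Set $W_1(f)=1$ for all $f$. For $t=1,\dots,T$:

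1. Let $q_t\propto W_t$. For each $f$, set
$$\bar\theta_f=\max\Big\{\frac{\theta_{q_t}(f)}2,\frac\gamma K,\frac\beta K\Big\},\qquad b_f=\frac{\Delta}{\Lambda\sigma K\bar\theta_f}.$$
2. Observe $p_t$. Serve model $i$ with probability $\pi_i=(1-\gamma)q_t(i\mid p_t)+\gamma/K$.
3. Independently, with probability $\beta$, query a uniformly random model. Thus model $i$ is observed with probability $o_i=1-(1-\pi_i)(1-\beta/K)$.
4. Split the reward $r_i=Y_t(x_{t,i})+1-\ell_{t,i}$ into a high part $h_i=(Y_t(x_{t,i})-M)_+$ and a low part $a_i=r_i-h_i$. Set $(\hat a_i,\hat h_i)=(a_i,h_i)/o_i$ if $i$ was observed, and $(0,0)$ otherwise.
5. For each $f$, with $i=f(p_t)$, update
$$W_{t+1}(f)=W_t(f)\,e^{\eta(\hat a_i+b_f)}\,(1+\eta\hat h_i).$$

**Theorem 1.** *Under Assumption 1, for every finite class $\mathcal F$, every $\beta\in[0,1]$ and every drifting environment, Algorithm 1 satisfies*

$$\mathrm{Reg}_T\ \le\ J_T+64\,\rho\Big(\Lambda^2\sigma,\frac{K\log N}{T}\Big)\ \le\ J_T+64\Lambda\sqrt{K\log N}\ \rho(\sigma,1/T).$$

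The proof is in Section A. The low part is handled as in EXP4 with gains (Auer et al., 2002), where the reward collected while exploring pays for the variance. The high part enters linearly, as in Prod (Cesa-Bianchi et al., 2007) and logarithmic smoothing (Sakhi et al., 2024), so its square never appears.

The cost is that large scores of the comparator are partly discarded. The gain modulus bounds what is lost, and the bonus restores it. The bonus is modeled on that of EXP4.P (Beygelzimer et al., 2011), but it uses the least covered prompt of $f$ in place of the current prompt. The star number shows that this larger bonus is affordable, because under any distribution on $\mathcal F$ few routers have low coverage.

## 4 THE OPTIMAL RATE FOR EACH LOSS AND EACH CLASS

### 4.1 Matching bounds under general conditions

**Theorem 2.** *There is a universal $c>0$ such that, for every loss satisfying Assumption 1, every finite class with $N\ge2$ and every $\beta\in[0,1]$,*

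$$\mathcal R_T^{\rm iid}\ge\frac c\Lambda\,\rho(\sigma,1/T)\qquad\text{and}\qquad\mathcal R_T\ge J_T .$$

Together with Theorem 1, this determines $\mathcal R_T$ within a factor $O(\Lambda^2\sqrt{K\log N})$. The factor depends on neither $L$ nor $|\mathcal X|$.

The proof, in Section B, explains formula (1). We make a fraction $u$ of the best router's outputs valuable, and give its competitors a fraction $(1-\varepsilon)u$. The gap is about $\varepsilon\omega(u)$. Prices, together with the budget of hidden queries, limit the learner to exploring at frequency about $\max\{1/\sigma,\omega(u)\}$. The best router then stays hidden as long as $u\varepsilon^2T\max\{1/\sigma,\omega(u)\}\lesssim1$. Maximizing the gap over $\varepsilon\le1$ gives the three terms of (1).

Say that $L$ *depends on $D$ moments* if it is a function of $\mathbb E_\mu\phi$ for some $\phi:\mathcal X\to\mathbb R^D$. FID has $D=O(d^2)$, and every loss has $D\le|\mathcal X|$.

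**Theorem 3.** *Suppose $L$ satisfies Assumption 1 and depends on $D$ moments. Let $H=(D+1)\log(3(D+1)T^2)$. Then $J_T\le10\Lambda\,\rho(1,H/T)$. Consequently, for every finite class with $N\ge2$ and every $\beta\in[0,1]$,*

$$\frac c\Lambda\,\rho(\sigma,1/T)\ \le\ \mathcal R_T^{\rm iid}\ \le\ \mathcal R_T\ \le\ \Lambda\big(10\sqrt H+64\sqrt{K\log N}\big)\,\rho(\sigma,1/T).$$

Theorem 3 is proven in Section C. It needs no Lipschitz, smoothness or concentration assumption.

### 4.2 Consequences: when a second generation helps

**Corollary 1.** *For the losses of Examples 1–3, $\mathcal R^{\rm iid}_T$ has the following order, where $\sigma=\min\{s,1/\beta\}$. The entries hold up to constants depending on the loss, powers of $\Lambda$, and a factor $\sqrt{K\log N}$.*

| Loss | Minimax regret |
|---|---|
| MMD, FI, log-Vendi | $T^{-1/2}$ |
| Diversity of order $\alpha\in[1/2,1)$ | $\min\{\sigma^{(1-\alpha)/(2\alpha)}T^{-1/2},\ T^{-\alpha/(1+\alpha)}\}$ |
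| FID | $\min\{\sqrt{\sigma/T},\ T^{-1/3}\}$ |
| Diversity of order $\alpha\in(0,1/2]$ | $\min\{(\sigma/T)^\alpha,\ T^{-\alpha/(1+\alpha)}\}$ |

For FI, hidden generations do not improve the exponent, and one generation per round already beats $T^{-1/3}$. For FID with $\beta=0$, the exponent of explore-then-commit is optimal once $s\ge T^{1/3}$. On such classes, a budget of at most $T^{2/3}$ hidden generations leaves the exponent unchanged.

The class matters even in simple cases. Take two models, and prompts with $T$ difficulty levels. Routers that use the larger model *above a threshold* have $s\le2$, so their FID rate is $T^{-1/2}$. Routers that use it *inside an interval* have $s\asymp T$, so their FID rate without hidden generations is $T^{-1/3}$.

**Corollary 2.** *Fix $L$ satisfying Assumption 1, and let $\beta=0$. Then $\mathcal R_T^{\rm iid}\le T^{-1/2}\,\mathrm{poly}(K,\log N,\log T)$ holds for all $T$ and all finite classes on an infinite prompt space if and only if $\omega(u)\le u\,\mathrm{polylog}(e/u)$.*

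## 5 CONCLUSION

For convex losses of finitely many moments, the gain modulus and the star number determine the minimax rate of routing. Hidden generations act by capping the star number. In drifting environments, adding $J_T$ gives a characterization that does not depend on the number of moments.

Three questions remain. Our bounds leave a factor $\sqrt{K\log N}$, besides logarithms of $T$. For i.i.d. prompts we do not have a dimension-free characterization when $J_T$ dominates. Finally, Algorithm 1 enumerates $\mathcal F$ and uses the recursion behind (4), and we do not know an oracle-efficient version.

## REPRODUCIBILITY STATEMENT

The paper has no experiments. Sections A to C contain all proofs.

## A OMITTED PROOFS FROM SECTION 3

### A.1 Truncation and coverage

For $m>0$, let $\omega^*(m)=\sup_{0\le u\le1}[2\omega(u)-mu]$. This lies in $[0,2]$.

**Lemma 1** (Truncation). *For every valid score $Y$, every $\nu\in\Delta(\mathcal X)$ and every $m>0$,*
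$$\nu(Y\wedge m)\ge1-L(\nu)-\omega^*(m).$$

*Proof.* Let $u=\nu\{Y>m\}$. If $u=0$, use the validity of $Y$. If $u=1$, use $\omega^*(m)\ge2-m$.

Otherwise let $\nu'$ be $\nu$ conditioned on $\{Y\le m\}$. Then $\nu=(1-u)\nu'+u\nu''$ for some $\nu''$, so $L(\nu')\le L(\nu)+\omega(u)$. Therefore

$$\nu(Y\wedge m)\ge(1-u)(1-L(\nu'))+mu\ge1-L(\nu)-\omega(u)-u+mu .$$

The claim follows since $u\le\omega(u)$. □

**Lemma 2.** *Let $\sigma'\ge1$, $\kappa>0$ and $\Delta=\rho(\sigma',\kappa)$. For all $m\ge2\Delta^2/\kappa$,*
$$\omega^*(m)\le2\Delta+\frac{\Delta^2}{\sigma'\kappa m}.$$
*If $\sigma'=1$, this holds for all $m>0$.*

*Proof.* For each $u>0$, one of the three terms in (1) is at most $\Delta$.

- If it is the first, then $2\omega(u)-mu\le2\Delta$.
- If it is the second, then $2\omega(u)-mu\le2\Delta\sqrt{u/(\sigma'\kappa)}-mu\le\Delta^2/(\sigma'\kappa m)$.
- If it is the third, then $2\omega(u)-mu\le(2\Delta^2/\kappa-m)u\le0$.

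When $\sigma'=1$, the second term is at most the third, because $\omega\le1$. The last case is then not needed. □

**Lemma 3** (Coverage). *For every distribution $q$ on $\mathcal F$ and every $\theta>0$,*
$$q\{f:\theta_q(f)\le\theta\}\le8Ks\theta .$$

*Proof.* Draw $n=\lceil1/(2\theta)\rceil$ routers independently from $q$. Call a draw *isolated* if, on some prompt, it picks a model that no other draw picks. Assign one such prompt to each isolated draw.

Each prompt is assigned to at most $K$ draws. Keep one draw for each assigned prompt, and let one of the kept draws be $f_0$. The result satisfies Definition 2, so at most $s+1$ prompts are assigned. Hence at most $K(s+1)\le2Ks$ draws are isolated.

Now condition on a draw being a router $f$ with $\theta_q(f)\le\theta$. On its least covered prompt, the other draws all disagree with it with probability at least $1-(n-1)\theta\ge1/2$. Taking expectations gives $\frac n2\,q\{\theta_q\le\theta\}\le2Ks$. The claim follows since $n\ge1/(2\theta)$. □

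### A.2 Proof of Theorem 1

**Preliminaries.** The second inequality of the theorem follows from (3), as $K\log N\ge1$. Regret never exceeds $2$, so we may assume $\Delta\le1/32$. Then (3) gives $\Delta^2\ge\kappa\ge K/(2T)$. It follows that

$$M\ge2,\qquad\eta\le\Delta,\qquad\gamma\le\frac12,\qquad\frac\gamma K=8\eta M,\qquad\frac K\Delta\le\frac T{16},\qquad b_f\le\frac1{16}.$$

Fix a round $t$ and condition on the past. This fixes $P_t$, $q_t$, $Y_t$, and all $\bar\theta_f$ and $b_f$. Whatever prompt arrives, $o_{f(p_t)}\ge\bar\theta_f$. Write $U_f=W_{t+1}(f)/W_t(f)$.

**The bonus is small on average.** We have $1/\bar\theta_f\le K/\gamma\le T$. By Lemma 3,

$$\mathbb E_{f\sim q_t}\frac1{\bar\theta_f}\le1+\int_1^Tq_t\{\theta_{q_t}\le2/v\}\,dv\le1+16Ks\log T\le16Ks\Lambda .$$

Also $1/\bar\theta_f\le K/\beta$. So the expectation is at most $16K\sigma\Lambda$, and

$$\mathbb E_{f\sim q_t}b_f\le16\Delta.\tag{6}$$

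**Growth of the comparator's weight.** Fix $f$, and put $i=f(p_t)$ and $\tau=\bar\theta_f/\eta$. Averaging over the learner's randomness gives

$$\frac1\eta\mathbb E\log U_f=a_i+b_f+\frac{o_i}\eta\log\Big(1+\frac{\eta h_i}{o_i}\Big)\ge a_i+b_f+\tau\log\Big(1+\frac{h_i}\tau\Big).$$

The inequality holds because $\tau\log(1+h/\tau)$ is nondecreasing in $\tau$.

Let $Z\ge M$ be an auxiliary random variable with $\Pr(Z>M+z)=\tau/(\tau+z)$ for $z\ge0$. Integrating its tail gives

$$\mathbb E[y\wedge Z]=y\wedge M+\tau\log\Big(1+\frac{(y-M)_+}{\tau}\Big).$$

So the lower bound above equals $1-\ell_{t,i}+b_f+\mathbb E_Z[Y_t(x_{t,i})\wedge Z]$. The law of $Z$ does not depend on $p_t$. We can therefore average over $P_t$ and apply Lemma 1 for each value of $Z$:

$$\frac1\eta\mathbb E\log U_f\ge2-L(\mu_{t,f})-c_{t,f}+b_f-\mathbb E\,\omega^*(Z).$$

We have $\tau/M\le1/(\eta M)=K/(2\Delta)\le T/32$. Splitting the next integral at $z=\tau$,

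$$\mathbb E\frac1Z=\int_0^\infty\frac{\tau\,dz}{(M+z)(\tau+z)^2}\le\frac{\log(1+\tau/M)+1/2}{\tau}\le\frac\Lambda\tau .$$

Lemma 2 with $\sigma'=\Lambda^2\sigma$ now gives

$$\mathbb E\,\omega^*(Z)\le2\Delta+\frac{\Delta^2}{\Lambda\sigma\kappa\tau}=2\Delta+b_f .$$

Hence

$$\frac1\eta\mathbb E\log U_f\ge2-L(\mu_{t,f})-c_{t,f}-2\Delta.\tag{7}$$

**Growth of the total weight.** We have $a_i\le M+1\le3M/2$ and $o_i\ge8\eta M$. So $y=\eta(\hat a_i+b_f)$ lies in $[0,1]$, where $e^y\le1+y+y^2\le1+2y$. With $\hat r_i=\hat a_i+\hat h_i$,

$$U_f\le1+y+y^2+(1+2y)\eta\hat h_i\le1+\eta(\hat r_i+b_f)+\eta^2\big(2\hat a_i\hat r_i+2\hat r_i+1\big).$$

Write $q_i=q_t(i\mid p_t)$, so that $q_i\le2o_i$. Over the learner's randomness,

$$\sum_iq_i\,\mathbb E[2\hat a_i\hat r_i+2\hat r_i]=\sum_iq_i\Big(\frac{2a_i}{o_i}+2\Big)r_i\le8M\sum_ir_i .$$

Since $8\eta M=\gamma/K$ and rewards are nonnegative,

$$\sum_i(q_i+8\eta M)\,r_i\le\frac1{1-\gamma}\sum_i\pi_ir_i .$$

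Using $\log z\le z-1$, inequality (6) and $\eta\le\Delta$, we get

$$\frac1\eta\,\mathbb E\log\frac{\sum_fW_{t+1}(f)}{\sum_fW_t(f)}\le\frac{\mathbb E\,r_{i_t}}{1-\gamma}+17\Delta.\tag{8}$$

**Bounding the overall regret.** Let $A$ be the expected average reward of the served models. By (5), $A=2+J_T-\mathbb E\,\mathrm{Loss}_T$. Let $C_f=\mathbb E\frac1T\sum_t(L(\mu_{t,f})+c_{t,f})\ge0$.

The total weight starts at $N$ and ends at no less than $W_{T+1}(f)$. Sum (7) and (8) over $t$, and use $\log N/(\eta T)=\Delta$. This gives

$$2-C_f-2\Delta\le\Delta+\frac A{1-\gamma}+17\Delta .$$

Thus $A\ge2-C_f-20\Delta-2\gamma$. Equivalently, $\mathbb E\,\mathrm{Loss}_T-C_f\le J_T+52\Delta$ for every $f$. □

## B LOWER BOUNDS

We first reproduce the classical bound for local losses.

**Lemma 4.** $\mathcal R_T^{\rm iid}\ge1/(32\sqrt T)$.

*Proof.* Use a single prompt on which two routers disagree, and let every generation equal one fixed output. Give the two chosen models independent Bernoulli local losses with means $\frac12\pm\varepsilon$, where $\varepsilon=1/(16\sqrt T)$. Give all other models loss $1$.

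Consider the two assignments of signs. Even if all losses are revealed, their KL divergence is at most $40T\varepsilon^2$, so their total variation distance is at most $1/2$. Each wrong choice costs at least $2\varepsilon$. The two regrets therefore sum to at least $\varepsilon$. □

Fix $\mu,\nu\in\Delta(\mathcal X)$ and write

$$\mu^v=(1-v)\mu+v\nu,\qquad G(v)=L(\mu)-L(\mu^v),\qquad\delta(v)=v\,G'_+(v).$$

The function $G$ is concave with $G(0)=0$, so $\delta(v)\le G(v)\le1$. Define

$$\Phi(u,w)=\min\Big\{w,\ w\sqrt{\frac{\sigma}{uT}},\ \sqrt{\frac w{uT}}\Big\}.$$

Then $\rho(\sigma,1/T)=\sup_u\Phi(u,\omega(u))$.

**Lemma 5.** *Let $T\ge128$ and $v\in[1/T,1/2]$, and suppose $\delta:=\delta(v)\ge v$. Then $\mathcal R_T^{\rm iid}\ge10^{-4}\,\Phi(v,\delta)$.*

*Proof.* Set

$$k=\max\Big\{1,\Big\lfloor\min\Big\{s,\frac1{128\delta}\Big\}\Big\rfloor\Big\},\qquad\lambda=kv,\qquad\varepsilon=\min\Big\{1,\frac1{4\sqrt{vT(1/k+\beta)}}\Big\}.$$

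Then $k\le s$, $k\le T/128$, $k\delta\le1$ and $\lambda\le1/2$. Also $1/k+\beta\le257\max\{1/\sigma,\delta\}$, so $\varepsilon\delta\ge\Phi(v,\delta)/65$. It suffices to force regret $\varepsilon\delta/128$.

**The environments.** Take a star as in Definition 2, and draw prompts uniformly from $p^1,\dots,p^k$. We mark $m$ prompt–model pairs, called *cells*.

- If $k\ge2$, the cells are $(p^j,f_j(p^j))$ for $j\le k$, and $m=k$.
- If $k=1$, the cells are $(p^1,f_0(p^1))$ and $(p^1,f_1(p^1))$, and $m=2$.

In both cases $m\ge\max\{2,k\}$, and the prompt of each cell has probability $1/k$. For each cell, some router uses that cell and no other.

Unmarked pairs generate from $\mu$ and have local loss $0$. Every cell has local loss $k\delta(1-\varepsilon/2)\in[0,1]$. In environment $j\in[m]$, cell $j$ generates from $\mu^\lambda$ and the other cells generate from $\mu^{(1-\varepsilon)\lambda}$. In environment $0$, all cells generate from $\mu^{(1-\varepsilon)\lambda}$. Given the prompt, generations are independent.

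**Regret in environment $j\ge1$.** Let $n_l$ be the number of rounds served from cell $l$, and let $n=\sum_ln_l$. Let $T_j\ge n_j$ be the number of arrivals of the prompt of cell $j$.

The served model is chosen before any generation of the round is seen. Hence $\mathbb E_j\hat\mu_T=\mu^y$, where

$$y=\frac\lambda T\,\mathbb E_j\big[(1-\varepsilon)n+\varepsilon n_j\big].$$

Apply Jensen's inequality and the tangent bound $G(y)\le G(v)+(\delta/v)(y-v)$, and add the local losses:

$$\mathbb E_j\mathrm{Loss}_T\ge L(\mu^v)+\delta+\frac{k\varepsilon\delta}{2T}\,\mathbb E_j[n-2n_j].$$

The router that uses only cell $j$ has population loss $L(\mu^v)+\delta(1-\varepsilon/2)$. Since $\mathbb E_jT_j=T/k$,

$$\mathrm{Reg}_T\ge\frac{k\varepsilon\delta}{2T}\,\mathbb E_j\big[(T_j-n_j)+(n-n_j)\big].\tag{9}$$

**Small regret identifies the cell early.** Suppose the regret is below $\varepsilon\delta/128$ in every environment $j\ge1$. Put $n_*=\lceil T/(2k)\rceil\le T/k$. Let $\mathcal E_j$ be the event that at least $n_*$ rounds are served from cells, and more than half of the first $n_*$ of them use cell $j$. These events are disjoint.

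By (9) and Markov's inequality, the bracket in (9) is at least $T/(4k)$ with probability at most $1/16$. By Chebyshev's inequality, $T_j<3T/(4k)$ with probability at most $16k/T\le1/8$. Outside these two events, $n_j>T/(2k)$ and $n-n_j<n_*/2$. Hence

$$\Pr\nolimits_j(\mathcal E_j)\ge13/16.\tag{10}$$

**Early identification is impossible.** Stop the transcript after the $n_*$-th round served from a cell, or at time $T$ if that comes first. The stopped transcript determines every $\mathcal E_j$. Let $O_j$ count its observations of cell $j$, served or hidden. Then $\sum_j\mathbb E_0O_j\le T/k+\beta T$.

By data processing, one observation of cell $j$ contributes KL divergence at most

$$\mathrm{KL}\big(\mathrm{Ber}((1-\varepsilon)\lambda)\,\|\,\mathrm{Ber}(\lambda)\big)\le\frac{\varepsilon^2\lambda^2}{\lambda(1-\lambda)}\le2\lambda\varepsilon^2 .$$

The chain rule for the stopped transcripts gives

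$$\frac1m\sum_j\mathrm{KL}(\Pr\nolimits_0\|\Pr\nolimits_j)\le\frac{2kv\varepsilon^2}{m}\,T\Big(\frac1k+\beta\Big)\le\frac18 .$$

By Pinsker's and Jensen's inequalities, $\frac1m\sum_j\Pr_j(\mathcal E_j)\le\frac1m+\frac14\le\frac34$. This contradicts (10). □

*Proof of Theorem 2.* For $\mathcal R_T\ge J_T$, take any process in Definition 3. Let all models return its next element, with zero local loss. Then (2) equals the expectation in Definition 3, whatever the learner does.

For the i.i.d. bound, Lemma 4 handles $T<128$, since $\rho\le1$. Let $T\ge128$ and $v_0=1/T$. For $u<v_0$,

$$\Phi(u,\omega(u))\le\omega(v_0)=\Phi(v_0,\omega(v_0)).$$

It therefore suffices to fix $u\ge v_0$, put $w=\omega(u)$, and prove $\mathcal R_T^{\rm iid}\ge c\,\Phi(u,w)/\Lambda$.

If $w\le4u$, then $\Phi(u,w)\le2/\sqrt T$ and Lemma 4 applies. Otherwise $u<1/4$, and we can choose $\mu,\nu$ with $G(u)=w$. Write

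$$w=\big[G(v_0)-\delta(v_0)\big]+\Big[\delta(v_0)+\int_{v_0}^u\frac{\delta(v)}v\,dv\Big].$$

**Case 1: the first bracket is at least $w/4$.** Let all models generate from $\mu^{v_0}$ with zero local loss. The number $B$ of served draws from the component $\nu$ is binomial with mean $1$. Jensen's inequality given $B$ shows that $\mathrm{Reg}_T\ge G(v_0)-\mathbb E\,G(B/T)$.

The right side is the expected gap, at $B/T$, between the tangent to $G$ at $v_0$ and $G$ itself. This gap is nonnegative, and it equals the first bracket when $B=0$. Since $\Pr(B=0)\ge1/4$, the regret is at least $w/16\ge\Phi(u,w)/16$.

**Case 2: the second bracket exceeds $3w/4$.** Suppose that $\delta(v)<v+w/(2\Lambda)$ throughout $[v_0,u]$. Then this bracket would be at most

$$u+\frac w{2\Lambda}(1+\log T)<\frac{3w}4 .$$

So some $v\in[v_0,u]$ has $\delta(v)\ge v+w/(2\Lambda)$, and Lemma 5 applies to it. The function $\Phi$ is nonincreasing in its first argument and nondecreasing in its second. Also $\Phi(u,aw)\ge a\Phi(u,w)$ for $a\le1$. Hence $\Phi(v,\delta(v))\ge\Phi(u,w)/(2\Lambda)$, which completes the proof. □

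## C SUPPORTING RESULTS ON THE JENSEN GAP AND THE MODULUS

### C.1 Proof of Theorem 3

Let $\kappa=H/T$ and $\Delta=\rho(1,\kappa)$. By (3), $\Delta\ge\omega(1/T)\ge1/T$ and $\Delta\ge T^{-1/2}$.

**A finite family of scores.** Write $L(\mu)=\Psi(\mathbb E_\mu\phi)$. Then $\Psi$ is convex on $\mathcal K=\mathrm{conv}\,\phi(\mathcal X)$. Let $z_0$ be the centroid of $\mathcal K$ within its affine hull.

We use the classical fact that $z_0-(z-z_0)/D\in\mathcal K$ for all $z\in\mathcal K$ (Schneider, 2014, Section 2.3). It implies that a nonnegative affine function $Y$ on $\mathcal K$ is at most $(D+1)Y(z_0)$ everywhere on $\mathcal K$.

Given $z\in\mathcal K$, the point $z'=(1-1/T)z+z_0/T$ lies in the relative interior. So there is an affine $Y\ge1-\Psi$ with equality at $z'$, and $Y\circ\phi$ is a valid score. From $Y\ge0$ and $Y(z')\le1$ we get $Y(z_0)\le T$ and $Y(z)\le2$. Hence $Y\le(D+1)T$ on $\mathcal K$, and

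$$Y(z)\le Y(z')+\frac2T\le1-\Psi(z)+\omega(1/T)+\frac2T .$$

These scores lie in a sup-norm ball of radius $(D+1)T$, in a space of dimension at most $D+1$. Let $\mathcal N$ be a maximal $1/T$-separated subset of them. A volume comparison gives $|\mathcal N|\le e^H$. For every $\mu$,

$$\min_{Y\in\mathcal N}\mu(Y)\le1-L(\mu)+4\Delta .$$

**Aggregation.** We combine these scores as in Vovk (1990). Let $\tau=\Delta/\kappa$, and define

$$Q_t(Y)\propto\exp\Big(-\frac1\tau\sum_{t'<t}Y(x_{t'})\Big)\ \text{ on }\mathcal N,\qquad\tilde Y_t(x)=-\tau\log\mathbb E_{Y\sim Q_t}e^{-Y(x)/\tau}.$$

The sum of the $\tilde Y_t(x_t)$ telescopes. On every sequence,

$$\frac1T\sum_t\tilde Y_t(x_t)\le\min_{Y\in\mathcal N}\hat\mu_T(Y)+\frac{\tau H}T\le1-L(\hat\mu_T)+5\Delta.\tag{11}$$

Let $\xi$ be a standard exponential variable. Since $-\log y\ge1-y$,

$$\tilde Y_t\ge\mathbb E_{Y\sim Q_t}\,\tau(1-e^{-Y/\tau})=\mathbb E_{Y\sim Q_t}\mathbb E_\xi[Y\wedge\tau\xi].$$

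Lemma 1 gives $\mu_t(\tilde Y_t)\ge1-L(\mu_t)-\mathbb E\,\omega^*(\tau\xi)$. Taking expectations in (11) under any process yields $J_T\le5\Delta+\mathbb E\,\omega^*(\tau\xi)$.

By Lemma 2 with $\sigma'=1$, and since $\omega^*\le2$,

$$\mathbb E\,\omega^*(\tau\xi)\le2\Delta+\mathbb E\min\{2,\Delta/\xi\}\le4\Delta+\Delta\log(2/\Delta).$$

The last step splits the integral at $\xi=\Delta/2$ and $\xi=1$. Therefore $J_T\le(9+\log(2\sqrt T))\Delta\le10\Lambda\Delta$. The remaining claims follow from (3) and Theorems 1 and 2. □

### C.2 Verification of the examples

**FID.** Convexity is Lemma 9 of Anonymous (2026). Let $X$ be the feature of an output drawn from $\mu$, and let $X_0$ be an independent reference feature. Then

$$\mathrm{FID}(\mu)=\mathbb E\|X-X_0\|^2-2\,\mathrm{tr}\big(\Sigma_{\rm ref}^{1/2}\Sigma_\mu\Sigma_{\rm ref}^{1/2}\big)^{1/2}\in[0,4].$$

The $W_2$ distance between two laws is at least the $W_2$ distance between their fitted Gaussians (Gelbrich, 1990). Replacing $\mu$ by $\mu^u$ therefore changes $\sqrt{\mathrm{FID}}$ by at most $2\sqrt u$. This gives $\omega(u)\le2\sqrt u$.

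Conversely, let $\mu,\nu$ be point masses whose features differ by $z\ne0$. Then $\Sigma_{\mu^u}=u(1-u)zz^\top$, so

$$\omega(u)\ge\tfrac12\sqrt{u(1-u)\,z^\top\Sigma_{\rm ref}z}-u .$$

Together with $\omega(u)\ge u$, this gives $\omega(u)=\Omega(\sqrt u)$.

**FI and log-Vendi.** Let $S$ denote Shannon or von Neumann entropy. If two states in dimension $d$ are within trace distance $u$, their entropies differ by at most $u\log(ed/u)$ (Audenaert, 2007). The definition of FI in Liu et al. (2021) can be written as

$$\mathrm{FI}(\mu)=2\int_0^1\big[S(\lambda\mu+(1-\lambda)\mu_{\rm ref})-\lambda S(\mu)-(1-\lambda)S(\mu_{\rm ref})\big]\,d\lambda .$$

For $d\ge2$, the normalized log-Vendi loss is $1-S(\mathbb E_\mu\phi\phi^\top)/\log d$. Both bounds on $\omega$ follow. Convexity follows from joint convexity of KL divergence and concavity of entropy, respectively.

**MMD.** Here $L(\mu)=\frac12\|\mathbb E_\mu\phi-\mathbb E_{\mu_{\rm ref}}\phi\|$ in a Hilbert space, with $\|\phi\|\le1$. The triangle inequality gives $\omega(u)=u$. It also gives

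$$J_T\le\sup\ \frac12\,\mathbb E\Big\|\frac1T\sum_t\big(\phi(x_t)-\mathbb E_{\mu_t}\phi\big)\Big\|\le\frac1{\sqrt T},$$

since martingale differences are orthogonal.

**Diversity.** Subadditivity and concavity of $y^\alpha$ give $\omega(u)\le u^\alpha$. Two distinct point masses give $\omega(u)\ge|\mathcal X|^{\alpha-1}(u^\alpha-u)$. Together with $\omega(u)\ge u$, this proves the claim.

### C.3 Proofs of the corollaries

For every $\sigma\ge1$,

$$T^{-1/2}\le\rho(\sigma,1/T)\le\sqrt{\omega(1/T)}.\tag{12}$$

The lower bound is in (3). For the upper bound, use the first term of (1) when $u\le1/T$. When $u\ge1/T$, use the third term and the monotonicity of $\omega(u)/u$.

*Proof of Corollary 1.* By Theorem 3 it suffices to compute $\rho$. The first row follows from (12). Changing $\omega$ by a constant factor changes $\rho$ by a constant factor. So for the other rows we maximize

$$\min\big\{u^\alpha,\ u^{\alpha-1/2}\sqrt{\sigma/T},\ u^{(\alpha-1)/2}/\sqrt T\big\}.$$

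The first term increases and the third decreases. They cross at the value $T^{-\alpha/(1+\alpha)}$.

- For $\alpha\le1/2$, the second term is nonincreasing and meets the first at the value $(\sigma/T)^\alpha$.
- For $\alpha\ge1/2$, the second term is nondecreasing and meets the third at the value $\sigma^{(1-\alpha)/(2\alpha)}T^{-1/2}$.

In each case the maximum is the smaller of the two crossing values. FID is the case $\alpha=1/2$. □

*Proof of Corollary 2.* Sufficiency follows from (12) and Theorem 3 with $D=|\mathcal X|$.

For necessity, take $K=2$ and fix $T$ prompts. Let $\mathcal F$ consist of one constant router and the $T$ routers that differ from it on exactly one of these prompts. Then $s=T$ and $N=T+1$. The assumed regret bound and Theorem 2 give $\rho(T,1/T)\le C\Lambda^a/\sqrt T$ for some constants $C$ and $a$.

For small $u$, choose $T=\lceil u^{-3}\rceil$. The first two terms of (1) are at least $u$, which exceeds $C\Lambda^a/\sqrt T$. So the third term is at most $C\Lambda^a/\sqrt T$. This says $\omega(u)\le C^2\Lambda^{2a}u$, where $\Lambda=O(\log(e/u))$. For $u$ bounded away from $0$, the claim follows from $\omega\le1$. □
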